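# Notes on the Complexity of Searching in Recursively Monotone and Totally Monotone Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $d$-dimensional array is *monotone* if no coordinate of the position of the maximum in its $i$-th plane decreases as $i$ grows. We call it *recursively monotone* if the same holds for its planes, their planes, and so on. It is *totally monotone* if every subarray, of every dimension, is recursively monotone. Aggarwal and Park [AP88] find the plane maxima of a totally monotone $n\times\cdots\times n$ array in $O(n\lg^{d-2}n)$ time, and remark that monotonicity alone does nearly as well. We show that it does not. For fixed $d$, and up to polylogarithmic factors, searching a recursively monotone array costs $n^{3/2}$ when $d=3$ and $n^{(d+1)/3}$ when $d\ge4$, with or without randomization.

We also show that totally monotone arrays, unlike Monge arrays, cannot be searched in time polynomial in $d$. Finding the maximum deterministically takes exactly $F_{d+3}-1$ entries in the worst case when $n=2$, where $F_j$ is the $j$-th Fibonacci number, and exactly $2^{d+1}-1$ when $n=3$. It takes $2^{d+o(d)}$ entries whenever $n\ge3$ and $\lg n=o(\sqrt d/\lg d)$.

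## 1 Introduction

### 1.1 Motivation

Array searching rests on three hypotheses of increasing strength: monotonicity, total monotonicity, and the Monge condition. In two dimensions the choice among them matters little. The row maxima of an $n\times n$ array cost $\Theta(n\lg n)$ under the first and $\Theta(n)$ under the other two [AKMSW87].

Aggarwal and Park [AP88] carried these notions to $d$ dimensions and treated them in the same spirit. After their Proposition 3, which gives the bound $O(n\lg^{d-2}n)$ for totally monotone arrays, they state without proof that monotonicity yields almost the same bound. They also point out that they seldom need the Monge condition, although their applications satisfy it.

We ask what each hypothesis is worth when $d>2$. Both steps of the hierarchy turn out to be large. Total monotonicity saves a power of $n$ over monotonicity, and the Monge condition saves a further factor exponential in $d$.

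### 1.2 Previous Results

The two-dimensional problem is well understood. Besides the bounds of [AKMSW87], Bradford and Reinert [BR96] showed that $4n-5$ entries are needed for the row maxima of a totally monotone array. Klawe [Kl90] proved a superlinear lower bound for certain partial arrays, and Ding [Di27] recently gave an optimal deterministic algorithm in the fork-join model.

In higher dimensions the closest work is [AP88] itself, together with the treatment of Monge arrays in Park's thesis [Pa91]. We know of no earlier bounds that separate the three hypotheses there. (The "monotone arrays" of [CSY05] are sorted along each axis, which is a different problem.)

An array whose two-dimensional sections all obey the inverse Monge condition is a supermodular function on a product of $d$ chains. Its maximum can therefore be found in time polynomial in $d$ and $n$, by submodular minimization over a distributive lattice [Sc00, IFF01]. Quasi-supermodularity [MS94, MZL14] is an ordinal weakening of this condition that, unlike total monotonicity, treats all coordinates alike. We make no claim about that class.

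Two of our tools come from elsewhere. Observation 1 is the standard argument behind block sensitivity and its fractional version [Ni91, Aa08]. The algorithm of Subsection 4.3 surrounds a bounded number of expensive recursive calls with many cheap ones, an idea that Parys [Pa19] used for parity games.

### 1.3 Main Results of this Paper

Section 2 gives the definitions and shows where the usual divide-and-conquer algorithm fails on monotone arrays. It also gives a stronger hypothesis, *full monotonicity*, under which that algorithm does run in nearly linear time. Proposition 3 of [AP88] is not affected by our results.

Section 3 determines the exponent of $n$ for recursively monotone arrays in every fixed dimension, for both plane maxima and tube maxima. The algorithm is deterministic, and the lower bound allows randomization.

Section 4 determines how the cost of searching a totally monotone array grows with $d$ when $n$ is small. The bound of [AP88] gains a factor of $\lg n$ with each dimension. We show that the true factor is the golden ratio for $n=2$, and is $2$ for every fixed $n\ge3$. For large $n$ we prove a lower bound of order $2^dn$ but do not match it. Table 1 collects the results.

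| *class* | *range* | *entries needed to find the maximum* |
|---|---|---|
| monotone | $d\ge2$ | at least $n^{d-1}$ |
| recursively monotone | $d=3$ | $n^{3/2}$, up to logarithms |
| | fixed $d\ge4$ | $n^{(d+1)/3}$, up to logarithms |
| fully monotone | fixed $d$ | $O(n\lg^{d-1}n)$ |
| totally monotone | $n=2$ | exactly $F_{d+3}-1$ |
| | $n=3$ | exactly $2^{d+1}-1$ |
| | $n\ge3$, $d\ge2$ | between $2^d\lfloor\frac{n-1}{2}\rfloor$ and $2^dn^{O(\sqrt d\lg d)}$ |

Table 1: Deterministic Worst-Case Bounds for $n\times\cdots\times n$ Arrays

## 2 Kinds of Monotonicity

### 2.1 Basic Definitions

Let $[n]=\{0,\ldots,n-1\}$ with $n\ge2$, and let $A=\{a(x)\}$ be an array indexed by $x\in[n]^d$. Points are compared coordinate by coordinate. A *subarray* restricts each coordinate to a nonempty set of values, possibly a single value. A *box* restricts each coordinate to an interval, and its *sides* are the sizes of these intervals. A *plane* fixes the first coordinate, and a *tube* fixes the first two.

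For a *prefix* $p\in[n]^j$, let $\mu(p)\in[n]^{d-j}$ be the suffix $z$ that maximizes $a(p,z)$. Ties always go to the lexicographically first position. We say that $A$ is

1. *monotone* if $\mu(i)\le\mu(i')$ whenever $i<i'$;
2. *recursively monotone* if $\mu(p,i)\le\mu(p,i')$ for every prefix $p$, possibly empty, and all $i<i'$;
3. *fully monotone* if $\mu(p)\le\mu(p')$ for all prefixes $p\le p'$ of equal length;
4. *totally monotone* if every subarray is recursively monotone.

Each condition implies the one before it. To get the third from the fourth, change one coordinate of the prefix at a time while fixing the others.

The first condition is that of [AP88]. The fourth is their total monotonicity together with the property, asserted there, that subarrays of lower dimension inherit it. We put this property in the definition because the algorithms of Section 4 use it. Our lower bounds also hold for any weaker definition.

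An algorithm reads or compares entries at unit cost. It must report values as well as positions, so we count every reported entry as read. A randomized algorithm must be correct with probability at least $2/3$ on each input. All our lower bounds come from the following fact.

**Observation 1** *Let $A_0$ be an array and $A_1$ a random array that differs from $A_0$ at each position with probability at most $\epsilon$. Suppose the correct output for $A_1$ always includes a position where they differ. Then an algorithm that reads at most $q$ entries is correct on $A_1$ with probability at most $q\epsilon$.*

**Proof** Fix the algorithm's random bits and consider the first $q$ positions it reads in $A_0$. With probability at least $1-q\epsilon$, the array $A_1$ agrees with $A_0$ at all of them. The run on $A_1$ then reads no position where the arrays differ, so its output is wrong. ■

Thus a deterministic algorithm needs $1/\epsilon$ entries, and a randomized one needs $2/(3\epsilon)$. For instance, let $A_0$ be zero, and let $A_1$ have a single 1 at the same random place in every plane. This array is monotone, so the first condition alone forces $n^{d-1}$ reads. The interesting case is the second condition, under which every plane has the same structure as the whole array.

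### 2.2 An Example

The usual algorithm is given an interval of planes and a box containing their maxima. It finds the maximum position $y$ of the middle plane. It then handles the earlier planes in the part of the box that is $\le y$, and the later planes in the part that is $\ge y$. We call this procedure *bisection*.

**Observation 2** *Suppose bisection starts with at most $s$ planes and a box with sides at most $s$. Then at each level of the recursion, the longest sides of the boxes add up to at most $2ds$.*

**Proof** A level has at most $s$ boxes, and in each coordinate their intervals overlap only at endpoints. So the sides in any one coordinate add up to at most $2s$. ■

The difficulty is to find the maximum of a plane *inside a box*. Consider the monotone plane
$$\begin{pmatrix}0&3&0\\1&0&2\end{pmatrix},$$
and suppose we know that its maximum lies in the first two columns. Within those columns, the second row has its maximum on the left. A recursive search that begins with this row therefore discards the entry 3. A box that contains the maximum of a monotone plane need not itself be monotone. Full monotonicity rules this out for the boxes that bisection creates.

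**Proposition 3** *For fixed $d$, the plane maxima of a fully monotone array can be computed in $O(n\lg^{d-1}n)$ time.*

**Proof** Split $\mu(i)$ anywhere into an initial part $q_0$ and a final part $z_0$, so that $z_0=\mu(i,q_0)$. If $i'>i$ and $q\ge q_0$, then $\mu(i',q)\ge z_0$. Hence restricting the later planes to positions $\ge\mu(i)$ does not change $\mu$ on any nonempty prefix that remains. The restricted array is therefore fully monotone, and the same holds for the earlier planes.

So bisection may solve each middle plane by calling itself in one dimension less. By Observation 2 and induction on $k$, a $k$-dimensional array with sides at most $s\le n$ takes $O(s\lg^{k-1}n)$ time. ■

For $d=3$, full monotonicity adds just one requirement to recursive monotonicity: $\mu(i,j)$ must be nondecreasing in $i$. The next section shows that dropping this requirement costs a factor of about $\sqrt n$.

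## 3 Searching in Recursively Monotone Arrays

Throughout this section $d$ is fixed, and constants may depend on it. Let
$$e(2)=1,\qquad e(3)=3/2,\qquad e(d)=(d+1)/3\quad\text{for } d\ge4.$$

### 3.1 The Algorithm

We solve two problems by simultaneous induction. Both take a $k$-dimensional recursively monotone array of side $n$.

The first is to find all plane maxima, and hence the maximum. Let $T_k$ be the time our algorithm takes for it.

The second is to *locate* the maximum in a box $B$. Here we must return an entry of $B$, and this entry must be the maximum of the array whenever that maximum lies in $B$. Let $L_k(s)$ be the time taken when the sides of $B$ are at most $s$, whether or not $B$ contains the maximum. Put
$$G_k=\max_{1\le s\le n}L_k(s)/s.$$
Scanning gives $T_1=O(n)$ and $G_1=O(1)$.

**Lemma 4** *Let $k\ge2$. Suppose the maxima of at most $s$ consecutive planes are known to lie in a box with sides at most $s$. Then they can be computed in $O(sG_{k-1}\lg n)$ time. In particular, $T_k=O(nG_{k-1}\lg n)$.*

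**Proof** Use bisection, and locate the maximum of each middle plane in its box. Every such box contains the true maximum of its plane, so every answer is correct. A call costs at most $G_{k-1}$ times the longest side of its box. Now apply Observation 2 to each of the $O(\lg n)$ levels. ■

**Lemma 5** *For $k\ge2$, the maximum can be located in a box with sides at most $s$ within each of the following time bounds:*
$$\text{(a) } O(s^k),\qquad \text{(b) } O(sL_{k-1}(s)),\qquad \text{(c) } O((T_{k-1}+sG_{k-1})\lg n).$$

**Proof** Write the box as $I\times B'$, where $B'=\{y:u\le y\le v\}$. For (a), read the whole box. For (b), locate the maximum of each plane of $I$ in $B'$, and return the best answer.

For (c), note that the planes with $\mu(i)\ge u$ form a final segment of $[n]$, and those with $\mu(i)\le v$ form an initial segment. Find both segments by binary search. Each step computes one $\mu(i)$ by searching the *entire* plane, ignoring $B'$, in time $O(T_{k-1})$. The planes of $I$ that lie in both segments are exactly those whose maxima lie in $B'$. Apply Lemma 4 to them and return the best answer, or any entry of the box if there are no such planes. ■

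In short, a small box is read in full, while for a large box it is cheaper to look outside it.

**Theorem 6** *For fixed $d\ge2$, the plane maxima of a recursively monotone $n\times\cdots\times n$ array can be computed deterministically in $O(n^{e(d)}\lg^{d-1}n)$ time.*

**Proof** Lemmas 4 and 5 add at most one factor of $\lg n$ per dimension. So $T_k$ and $G_k$ carry at most $k-1$ such factors, and we hide them in the notation $\tilde O$.

Lemma 4 gives $T_2=\tilde O(n)$. For $k=2$, use (a) when $s\le\sqrt n$ and (c) otherwise. This gives $G_2=\tilde O(\sqrt n)$, and hence $T_3=\tilde O(n^{3/2})$.

We now show by induction that $G_k=\tilde O(n^{(k-1)/3})$ for $k\ge3$. By Lemma 4 this implies $T_{k+1}=\tilde O(n^{(k+2)/3})$, which is the theorem.

Suppose $k=3$ or $k\ge5$. Then $T_{k-1}=\tilde O(n^{k/3})$ and $G_{k-1}=\tilde O(n^{(k-1)/3})$. For $s\le n^{1/3}$, method (a) gives $L_k(s)/s=O(n^{(k-1)/3})$. For larger $s$, method (c) gives
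$$L_k(s)/s=\tilde O(n^{k/3}/s+G_{k-1})=\tilde O(n^{(k-1)/3}).$$

The case $k=4$ is different because $T_3$ is too large for this argument. For $s\le\sqrt n$, use (b), and use (c) within each plane. Then $L_4(s)/s=\tilde O(T_2+sG_2)=\tilde O(n)$. For larger $s$, method (c) gives $L_4(s)/s=\tilde O(n^{3/2}/s+G_3)=\tilde O(n)$. ■

### 3.2 The Lower Bound

We hide a large entry in one of many small boxes along the diagonal. Monotonicity then forces other maxima to move, and this could give the hiding place away. We therefore move each of them to a hidden position outside the box. These positions are concealed by the same construction in fewer dimensions.

It is convenient to specify only some of the entries. Let $P$ be a nonempty finite set of $k$-dimensional points with nonnegative integer coordinates, and give its points weights in $[0,1]$. A prefix *occurs* if it begins some point of $P$. For such a prefix $p$, let $\mu_P(p)$ be the suffix of the heaviest point that begins with $p$, with ties broken as before. The weighting is *orderly* if $\mu_P(p,i)\le\mu_P(p,i')$ whenever $i<i'$ and both $(p,i)$ and $(p,i')$ occur.

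**Lemma 7** *Let $P\subseteq[n]^d$. Every orderly weighting of $P$ extends to a recursively monotone array in which $\mu(p)=\mu_P(p)$ for each prefix $p$ that occurs. Each entry of the array depends on the weight of only one point of $P$, and that point does not depend on the weighting.*

**Proof** Define $y=\pi(x)\in P$ one coordinate at a time. Given $y_1,\ldots,y_{j-1}$, consider the values $i$ for which $(y_1,\ldots,y_{j-1},i)$ occurs. Let $y_j$ be the largest such value not exceeding $x_j$, or the smallest such value if all of them exceed $x_j$. The same rule defines $\pi$ on prefixes. For a weighting $w$, put
$$a(x)=w(\pi(x))-2\,\bigl|\{j:x_j\ne\pi(x)_j\}\bigr|.$$

Fix a prefix $p$. The penalty from the coordinates of $p$ is the same for all suffixes. A suffix $z$ incurs no further penalty exactly when $(\pi(p),z)\in P$. Such suffixes exist, and they beat all others because the weights lie in $[0,1]$. Hence $\mu(p)=\mu_P(\pi(p))$, and $\pi(p)=p$ if $p$ occurs.

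Finally, $\pi(p,i)$ consists of $\pi(p)$ followed by a nondecreasing function of $i$. Since $w$ is orderly, $\mu(p,i)$ is nondecreasing in $i$. ■

A *gadget* is a set $P$ together with a random weighting, subject to two conditions. The zero weighting and all outcomes of the random weighting must be orderly. Each outcome must give weight 1 to exactly one point, called the *needle*.

The *exposure* of a gadget is the largest probability with which any one point has nonzero weight. Its *extent* is the least $h$ such that $P\subseteq[h]^k$. We write $P+h$ for the result of adding $h$ to every coordinate of every point.

Fix an integer $m\ge1$. A gadget is *anchored* if it contains the origin and its needle always lies in $[m]^k$. From an anchored gadget $Y$ we form the *chain*
$$C_r(Y)=\bigcup_{i\in[r]}\{i\}\times(Y+im).$$
One of its $r$ planes, chosen uniformly, receives the random weighting of $Y$, and the others receive zero. In either case the heaviest point of plane $i$ lies in $[m]^k+im$. So $C_r(Y)$ is a gadget. Its exposure is that of $Y$ divided by $r$, and its extent exceeds that of $Y$ by at most $(r-1)m$.

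**Lemma 8** *For each $k\ge1$ there are $k$-dimensional gadgets $Y_k$ and $X_k$ of extent at most $2^km^3$ such that*

1. *$Y_k$ is anchored and has exposure at most $m^{-k}$, and*
2. *$X_k$ has exposure at most $m^{-(k+1)}$.*

*Moreover, $Y_2$ has extent $m+m^2$.*

**Proof** Let $Y_1=[m]$ and $X_1=[m^2]$, each with a uniformly random needle and zero weight elsewhere. For $k\ge2$, let $h$ be the extent of $Y_{k-1}$, and define
$$X_k=C_{m^2}(Y_{k-1}),\qquad Y_k=[m]\times\bigl(Y_{k-1}\cup(X_{k-1}+h)\bigr).$$
The claims about $X_k$ follow from the properties of chains. The extent of $Y_k$ is the sum of the extents of $Y_{k-1}$ and $X_{k-1}$, which gives the stated bounds.

To weight $Y_k$, choose $i^*\in[m]$ uniformly. Independently, choose random weightings $w_Y$ of $Y_{k-1}$ and $w_X$ of $X_{k-1}$. In plane $i^*$, give the copy of $Y_{k-1}$ the weights $w_Y$. In every plane $i>i^*$, give the copy of $X_{k-1}$ the weights $w_X/2$. All other weights are zero.

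Each plane is the union of two orderly parts, and every point of the second part exceeds every point of the first in all coordinates. So each plane is orderly. The heaviest point of plane $i$ is

- the origin, if $i<i^*$;
- the needle of $w_Y$, if $i=i^*$;
- the needle of $w_X$ shifted by $h$, if $i>i^*$.

This sequence is nondecreasing, so the whole weighting is orderly. The zero weighting is orderly too, since every plane then selects the origin. The only point of weight 1 lies in $[m]^k$, so $Y_k$ is an anchored gadget.

A point in a copy of $Y_{k-1}$ has nonzero weight with probability at most $m^{-1}\cdot m^{-(k-1)}$. For a point in a copy of $X_{k-1}$, this probability is at most the exposure of $X_{k-1}$, which is also at most $m^{-k}$. ■

**Theorem 9** *For fixed $d\ge3$, any deterministic or randomized algorithm that finds the maximum of a recursively monotone $n\times\cdots\times n$ array must read $\Omega(n^{e(d)})$ entries in the worst case. The same holds for finding the plane maxima.*

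**Proof** We may assume that $n$ is large. For $d\ge4$, take $X_d$ with $m=\lfloor(n/2^d)^{1/3}\rfloor$. For $d=3$, take $C_m(Y_2)$ with $m=\lfloor\sqrt{n/2}\rfloor$; this has extent at most $2m^2$ and exposure at most $m^{-3}$. In both cases the gadget lies in $[n]^d$ and has exposure $O(n^{-e(d)})$.

By Lemma 7, the zero weighting extends to an array $A_0$, and the random weighting extends to a recursively monotone array $A_1$. They differ at each position with probability at most the exposure. The maximum of $A_1$ is the needle, where they differ. Now apply Observation 1. ■

**Corollary 10** *For fixed $d\ge4$, the tube maxima of a recursively monotone array can be computed in $O(n^{1+e(d-1)}\lg^{d-2}n)$ time. Even a randomized algorithm must read $\Omega(n^{1+e(d-1)})$ entries.*

**Proof** For the upper bound, apply Theorem 6 to each plane.

For the lower bound, let $Z$ be the gadget used in Theorem 9 for dimension $d-1$ and side $n-1$. Let each of $n$ planes consist of the origin, with weight 1, and a copy of $Z+1$. In $A_0$ every copy has zero weight. In $A_1$ one uniformly chosen copy has the random weighting of $Z$. The tie rule makes the origin the heaviest point of every plane, so both weightings are orderly. The needle is a tube maximum of $A_1$, and each weight changes with probability $O(n^{-1-e(d-1)})$. Lemma 7 and Observation 1 finish the proof. ■

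We have not determined the logarithmic factors, even for $d=3$.

## 4 Searching in Totally Monotone Arrays

From now on $d$ may grow, and all constants are absolute. We index the Fibonacci numbers so that $F_1=F_2=1$.

### 4.1 Lower Bounds

We build a totally monotone array in which any one of exponentially many entries can be raised above all the others without destroying total monotonicity.

For $1\le j\le d$, let the *target* $t_j(x)$ be a nondecreasing integer function of $x_1,\ldots,x_{j-1}$, with $t_1=0$. Associate with $x$ the vector whose $j$-th component is $|x_j-t_j(x)+1/3|$. Distinct positions get distinct vectors, as one sees at the first coordinate where they differ. Let $A_0$ be any array in which lexicographically smaller vectors have larger entries.

In any subarray of $A_0$, the maximum that extends a given prefix is found greedily: each coordinate in turn takes the available value nearest to $t_j-1/3$. This value is a nondecreasing function of $t_j$, and it equals $t_j$ when $t_j$ is available.

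Let $\mathbf e_i$ be the $i$-th unit vector. Call a position $x$ *free* if, for all $i<j$,
$$t_j(x-\mathbf e_i)\le x_j\le t_j(x+\mathbf e_i),\tag{1}$$
where each inequality is required only if its argument lies in $[n]^d$.

**Lemma 11** *The array $A_0$ is totally monotone. It remains so when the entry at any one free position is made larger than all others.*

**Proof** Fix a subarray, a prefix $p$ of length $i-1$, and two values $c<c'$ of coordinate $i$. Let $y$ and $y'$ be the greedy extensions of $(p,c)$ and $(p,c')$. For $j>i$, if $y\le y'$ on the first $j-1$ coordinates, then $t_j(y)\le t_j(y')$, and so $y_j\le y'_j$. By induction $y\le y'$, which proves the first claim.

Now raise the entry at a free position $x$. The comparison changes only if $x$ lies in the subarray and begins with $(p,c)$ or $(p,c')$.

In the first case we need $x\le y'$. We have $y'\ge x+\mathbf e_i$ on the first $i$ coordinates. If this holds on the first $j-1$ coordinates, then (1) gives $t_j(y')\ge t_j(x+\mathbf e_i)\ge x_j$. Since $x_j$ is available, $y'_j\ge x_j$, and the claim follows by induction. In the second case we need $y\le x$, which follows in the same way from the other half of (1). ■

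**Theorem 12** *To find the maximum of a $d$-dimensional totally monotone array of side $n$, a deterministic algorithm must in the worst case read at least*

1. *$F_{d+3}-1$ entries if $n=2$,*
2. *$2^{d+1}-1$ entries if $n=3$, and*
3. *$2^d\lfloor(n-1)/2\rfloor$ entries for any $n\ge3$.*

*A randomized algorithm must read at least two thirds as many.*

**Proof** Raise a uniformly random free entry. By Lemma 11 and Observation 1, it suffices to choose targets with the stated number of free positions.

For the first two parts, put $s_j=x_1+\cdots+x_j-c_j$, where $c_j=\lfloor j/2\rfloor$ if $n=2$ and $c_j=j$ if $n=3$. Let $t_{j+1}=n-1$ if $s_j\ge1$, and $t_{j+1}=0$ otherwise. A prefix of length $j$ is *balanced* if $s_1,\ldots,s_j\in\{0,1\}$.

Consider the $n$-ary tree whose internal nodes are the balanced prefixes of length less than $d$. A leaf of length $j<d$ has $s_j\ge2$ or $s_j\le-1$. Pad it to length $d$ with the value $n-1$ in the first case, and with $0$ in the second.

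The resulting positions are all free. If the first $j-1$ coordinates are balanced, then increasing one of them makes $t_j=n-1$ and decreasing one makes $t_j=0$, so (1) holds. Otherwise $x_j$ is padding. Padding keeps $s$ at least $2$, or at most $-1$, so both targets in (1) equal $x_j$.

The tree has $1+(n-1)\sum_{j=0}^{d-1}\lambda_j$ leaves, where $\lambda_j$ is the number of balanced prefixes of length $j$. For $n=3$, each balanced prefix has two balanced extensions. So $\lambda_j=2^j$, and there are $2^{d+1}-1$ leaves.

For $n=2$, let $(\alpha,\beta)$ count the balanced prefixes of a given length that end with $s=0$ and with $s=1$. This pair starts at $(1,0)$. An odd-numbered step turns it into $(\alpha,\alpha+\beta)$, and an even-numbered step turns it into $(\alpha+\beta,\beta)$. So $\lambda_j=F_{j+2}$, and there are $F_{d+3}-1$ leaves.

For the third part, put $b=\lfloor x_1/2\rfloor$ and
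$$s_j=\sum_{i\le j}(x_i-2b)-(j-1).$$
For $j\ge1$, let $t_{j+1}=2b+2$ if $s_j\ge1$, and $t_{j+1}=2b$ otherwise. These targets are nondecreasing, both for fixed $b$ and when $b$ increases.

Each $b<\lfloor(n-1)/2\rfloor$ and each sequence $(s_1,\ldots,s_d)\in\{0,1\}^d$ determine a position in $\{2b,2b+1,2b+2\}^d$. Increasing one coordinate of this position makes every later target at least $2b+2$. Decreasing one makes every later target at most $2b$. So all these positions are free. ■

For fixed $n$, totally monotone arrays are thus exponentially harder to search than the Monge arrays of Subsection 1.2.

### 4.2 Arrays of Side Two and Three

**Theorem 13** *The maximum of a $d$-dimensional totally monotone array can be found deterministically by reading at most $F_{d+3}-1$ entries if $n=2$, and at most $2^{d+1}-1$ entries if $n=3$.*

**Proof** First let $n=2$, and put $f(d)=F_{d+3}-1$. Then $f(0)=1$, $f(1)=2$, and $f(d)=f(d-1)+f(d-2)+1$. The function $f$ is convex. For $d\le1$ we read every entry.

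For $d\ge2$, recursively compute $y=\mu(0,1)$ with $f(d-2)$ reads. Total monotonicity gives $\mu(0,0)\le y\le\mu(1,1)$. Let $u$ be the number of ones in $y$.

If $u=0$, the prefix $(0,0)$ needs only one read. What remains is the subarray $x_1=1$, which needs $f(d-1)$. If $u=d-2$, the prefix $(1,1)$ needs only one read, and what remains is the subarray $x_2=0$. In both cases the total is at most $f(d)$.

Otherwise, search the prefixes $(1,0)$, $(0,0)$ and $(1,1)$ separately, in dimensions $d-2$, $u$ and $d-2-u$. By convexity the total is at most
$$2f(d-2)+f(1)+f(d-3)=f(d).$$

For $n=3$, plain bisection suffices. We claim that an array with $k$ sides, of which $w$ equal 2 and the rest equal 3, needs at most $2^{k+1}-2^w$ reads. This is clear for $k=0$. If the first side is 2, the two planes cost at most $2(2^k-2^{w-1})$ by induction.

If the first side is 3, the middle plane costs at most $2^k-2^w$. Let $y$ be the position of its maximum. We must show that the boxes below and above $y$ cost at most $2^k$ together. If each has a side of length one, each costs less than $2^{k-1}$.

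Otherwise suppose, by symmetry, that the upper box has no such side. Then $y$ takes the middle value in some number $u$ of the coordinates of side 3, and the lowest value in all other coordinates. The lower box has $2^u$ entries, and the upper box costs at most $2^k-2^{w+u}$. The sum is at most $2^k$. ■

### 4.3 Longer Sides

For larger $n$, bisection may search about $\lg n$ planes at almost full size. This happens when the maxima it finds lie near a corner of the box, so that the box hardly shrinks. However, a maximum near a corner lies in one of a few much smaller boxes, where it can be found cheaply. We use these cheap searches to choose just two planes to search at full size.

**Theorem 14** *For all $n,d\ge2$, the plane maxima of a totally monotone array of side $n$ can be computed deterministically in $2^dn^{O(\sqrt d\lg d)}$ time.*

**Proof** We describe a recursive procedure that is given an interval $I$ of planes and a box $B$ in the remaining coordinates. For each $i\in I$ it finds the position $y_i$ of the maximum of plane $i$ within $B$.

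Ignore the sides of $B$ of length one, and let $k$ be the number of other sides. If $k=0$, read the at most $n$ entries. Otherwise let $K=\lfloor\sqrt k\rfloor$, and choose $K$ disjoint groups of $K$ coordinates each. Split every side as evenly as possible into a lower and an upper half. Each half has at most $2/3$ of the values.

*Step 1.* For each group, make two recursive calls on $I$. In one, restrict all coordinates of the group to their lower halves. In the other, restrict them to their upper halves. Let $z_i$ be the best of the $2K$ answers for plane $i$. Call the plane *low* if at least $K$ coordinates of $z_i$ lie in lower halves, and *high* otherwise.

*Step 2.* Imagine a low plane just before $I$ and a high plane just after it. Find $i$ such that plane $i$ is low and plane $i+1$ is high. Compute $y_i$ and $y_{i+1}$, omitting an imaginary plane. Each takes one recursive call, in which the first of the $k$ sides of $B$ plays the role of $I$.

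*Step 3.* Recursively solve the planes before $i$ in the part of $B$ that is $\le y_i$. Likewise solve the planes after $i+1$ in the part that is $\ge y_{i+1}$.

The procedure is correct for any choice of $i$, because the subarray $I\times B$ is monotone. The choice in Step 2 ensures that the boxes of Step 3 are small, as we now show.

Suppose $y_i$ had fewer than $K$ coordinates in lower halves. Then on some group it would lie entirely in upper halves, so Step 1 would have found $z_i=y_i$, and plane $i$ would be high.

Suppose $y_{i+1}$ had fewer than $K$ coordinates in upper halves. Then on some group it would lie entirely in lower halves, so $z_{i+1}=y_{i+1}$, and plane $i+1$ would be low.

Both conclusions are false. Hence every box used in Steps 1 and 3 has at most $(2/3)^K|B|$ points. We call the corresponding calls *shrinking*. Each invocation makes at most $2K+2\le4\sqrt d$ shrinking calls and at most two other calls.

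Now consider a path in the recursion tree. Neither $k$ nor $\ell=\lg|B|$ increases along it. The calls of Step 2 decrease $k$, so the path contains at most $d-1$ of them. Since $\ell\le k\lg n$, a shrinking call decreases $\ell$ by at least
$$K\lg(3/2)\ \ge\ \frac{\sqrt k}{4}\ \ge\ \frac14\sqrt{\frac{\ell}{\lg n}}.$$
It therefore decreases $\sqrt\ell$ by at least $1/(8\sqrt{\lg n})$. Initially $\ell\le d\lg n$, so the path contains at most $R=8\sqrt d\lg n$ shrinking calls.

A node of the tree is determined by two lists. The first records the choices made at calls of Step 2, and has fewer than $2^d$ possibilities. The second records, for each shrinking call, which one it was and how many calls of Step 2 preceded it. So the tree has at most $2^d(4d^{3/2}+1)^R$ nodes. Each node takes $nd^{O(1)}$ time, and the bound follows. ■

Theorems 12 and 14 together give:

**Corollary 15** *Let $d\to\infty$ with $n\ge3$ and $\lg n=o(\sqrt d/\lg d)$. Then the deterministic and randomized complexities of finding the maximum, or all plane maxima, of a totally monotone array are $2^{d+o(d)}$.*

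Theorem 14 does not improve on [AP88] when $d$ is fixed and $n$ is large, and in that range we do not know the exact dependence on $d$. We leave open whether $2^{O(d)}n^{O(1)}$ entries suffice for all $n$ and $d$.

## References

[Aa08] S. Aaronson, "Quantum Certificate Complexity," J. of Computer and System Sciences, Vol. 74, 2008, pp. 313–322.

[AKMSW87] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, R. Wilber, "Geometric Applications of a Matrix-Searching Algorithm," Algorithmica, Vol. 2, 1987, pp. 195–208.

[AP88] A. Aggarwal, J. Park, "Notes on Searching in Multidimensional Monotone Arrays," Proc. 29th IEEE FOCS, 1988, pp. 497–512.

[BR96] P.G. Bradford, K. Reinert, "Lower Bounds for Row Minima Searching," Research Report MPI-I-96-1-029, Max-Planck-Institut für Informatik, 1996.

[CSY05] Y. Cheng, X. Sun, Y.L. Yin, "Searching Monotone Multi-dimensional Arrays," arXiv:cs/0504026, 2005.

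[Di27] X. Ding, "Optimal Deterministic Parallel Search in Totally Monotone Matrices," arXiv:2612.46010.

[IFF01] S. Iwata, L. Fleischer, S. Fujishige, "A Combinatorial Strongly Polynomial Algorithm for Minimizing Submodular Functions," J. of ACM, Vol. 48, 2001, pp. 761–777.

[Kl90] M.M. Klawe, "Superlinear Bounds for Matrix Searching Problems," Tech. Report 90-26, University of British Columbia, 1990.

[MZL14] J. Mei, K. Zhao, B.-L. Lu, "On Unconstrained Quasi-Submodular Function Optimization," arXiv:1408.4389, 2014.

[MS94] P. Milgrom, C. Shannon, "Monotone Comparative Statics," Econometrica, Vol. 62, 1994, pp. 157–180.

[Ni91] N. Nisan, "CREW PRAMs and Decision Trees," SIAM J. on Computing, Vol. 20, 1991, pp. 999–1007.

[Pa91] J.K. Park, "The Monge Array: An Abstraction and Its Applications," Ph.D. thesis, MIT, 1991.

[Pa19] P. Parys, "Parity Games: Zielonka's Algorithm in Quasi-Polynomial Time," Proc. 44th MFCS, 2019.

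[Sc00] A. Schrijver, "A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time," J. of Combinatorial Theory B, Vol. 80, 2000, pp. 346–355.
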